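# A Short Proof of the Regret Bound for Model-free RL in Leader-Follower Linear MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an episodic linear MDP in which a leader and a follower move in turn at every step, each maximizing its own total reward under bandit feedback. Ghosh (2022) showed that a soft-max variant of LSVI-UCB gives both players regret $\tilde{\mathcal O}(\sqrt{d^3H^3T})$, where $d$ is the feature dimension, $H$ is the horizon, and $T$ is the number of steps. We give a short, self-contained proof for the same algorithm, with the same logarithmic factor and explicit constants. The main step treats the regression error and the parameters of the value function as a single point of a ball, and averages one scalar supermartingale over that ball. This replaces both the self-normalized concentration inequality and the covering of function classes. The proof handles the two players together. It also gives a stronger conclusion: the *squares* of the per-episode regrets sum to $\tilde{\mathcal O}(d^3H^4)$.

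## 1 Introduction

In many multi-agent reinforcement learning (RL) problems, one agent moves first and another responds. For example, a road operator posts a toll, a fleet then chooses its routes, and both decisions affect the congestion in the next period. When neither agent knows the rewards or the dynamics, each must learn while the policy of the other keeps changing.

Ghosh (2022) obtained $\sqrt T$ regret for both agents in this setting with linear function approximation. The proof extends the analysis of LSVI-UCB by Jin et al. (2020) and uses about twenty lemmas. Its central difficulty is that the regression target is computed from the regression data. To handle this, it covers three function classes in succession (joint $Q$-functions, marginal $Q$-functions, and value functions) and applies the self-normalized inequality of Abbasi-Yadkori et al. (2011) on the last cover. Each player then has a separate optimism argument and a separate martingale decomposition. We ask the following question.

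> *Can both regret bounds be obtained from one elementary argument, with no change to the algorithm and no loss in the bound?*

**Our Contribution**: We answer this question affirmatively.

- We bound the regression error directly from the normal equations and one averaged scalar supermartingale. No self-normalized inequality or covering-number estimate is used. The only probabilistic inequalities needed are Hoeffding's lemma and those of Markov and Jensen.
- We bound the regret of either player in an episode by the *expected* bonus, and sum the expected bonuses using the inverse determinant of the Gram matrix. This replaces the two step-by-step martingale decompositions, the Azuma–Hoeffding inequality, and the separate elliptical potential lemma.
- We obtain a bound on the sum of squared per-episode regrets. It implies the original theorem. It also shows that the policies played form an $\epsilon$-equilibrium in all but $\tilde{\mathcal O}(d^3H^4/\epsilon^2)$ episodes.

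**Related Literature**: The model, the algorithm, and the regret theorem are due to Ghosh (2022), and we are not aware of another proof of that theorem. Zhong et al. (2021) study myopic followers, and Chen et al. (2023) study quantal followers. Recent analyses of other linear Markov games also rely on covering a value class (Gonzales et al., 2026; Li et al., 2026).

The ideas we combine have precedents. The optimism induction follows Jin et al. (2020). The use of soft-max smoothness for uniform concentration comes from Ghosh et al. (2022) and Ghosh (2022). Averaging exponential supermartingales is the classical method of mixtures. Abbasi-Yadkori et al. (2011) apply it to the error direction, and also use the determinant identity that we need. Russo and Van Roy (2013) analyze least squares through scalar supermartingales. Shrinking a convex set toward a maximizer is a device of Blum and Kalai (1999). Its use by Lee et al. (2024) for generalized linear models is the closest precedent for our concentration step; here the average also runs over the data-dependent regression target. Finally, passing from realized to expected bonuses by a supermartingale is a known step, used for instance in arXiv:2612.37497.

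## 2 Leader-Follower MDP Game

**The Model**: The state space $\mathcal S$ is a measurable space. The action sets $\mathcal A$ of the leader $l$ and $\mathcal B$ of the follower $f$ are finite. We assume $|\mathcal A||\mathcal B|\ge2$, since otherwise there is no decision and no regret. There are $K$ episodes of $H$ steps, each starting at $x_1$, and $T=KH$.

At step $h$ and state $x$, the leader plays $a$. The follower sees $a$ and plays $b$. Writing $z=(x,a,b)$, player $m\in\{l,f\}$ receives $r_{m,h}(z)\in[-1,1]$, and the next state has law $\mathbb P_h(\cdot|z)$. The triple visited at step $h$ of episode $k$ is $z_h^k=(x_h^k,a_h^k,b_h^k)$.

**Policy**: A joint policy $\pi=(\pi_l,\pi_f)$ consists of distributions $\pi_{l,h}(\cdot|x)$ and $\pi_{f,h}(\cdot|x,a)$. We write $o$ for an *observation*, meaning either a state $x$ or a pair $(x,a)$. The operator $\mathbb D_h^\pi$ averages over the actions not yet observed:

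$$
\mathbb D_h^\pi Q(x,a)=\sum_b\pi_{f,h}(b|x,a)\,Q(x,a,b),\qquad
\mathbb D_h^\pi Q(x)=\sum_a\pi_{l,h}(a|x)\,\mathbb D_h^\pi Q(x,a).
$$

**Q-function and Value function**: Let $\mathbb P_hV(z)=\int V\,d\mathbb P_h(\cdot|z)$. Starting from $V^\pi_{m,H+1}=0$, Bellman's equations are

$$
Q^\pi_{m,h}=r_{m,h}+\mathbb P_hV^\pi_{m,h+1},\qquad V^\pi_{m,h}(o)=\mathbb D^\pi_hQ^\pi_{m,h}(o).
$$

These functions take values in $[-H,H]$. Our $V_l(x,a)$ and $V_f(x,a)$ are the $q_l$ and $\bar V_f$ of Ghosh (2022).

**Information Structure**: Neither player knows the rewards or the transitions. Both see the states, the actions, and the two rewards along the trajectory.

**Learning Metric**: Let $\pi^k$ be the joint policy in episode $k$. An *$m$-deviation* is a joint policy that differs from $\pi^k$ at most in the component of player $m$. Define the gap

$$
\Delta_m^k(o)=\max_{m\text{-deviations }\pi}V^\pi_{m,1}(o)-V^{\pi^k}_{m,1}(o)\in[0,2H].
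$$

**Definition 1.** The regrets of the two players are

$$
\mathrm{Regret}_l(K)=\sum_{k=1}^K\Delta_l^k(x_1),\qquad
\mathrm{Regret}_f(K)=\sum_{k=1}^K\Delta_f^k(x_1,a_1^k).
$$

As in Ghosh (2022), each player is compared with its best response to the other's current policy, and the follower's gap is evaluated after the leader's first move.

**Leader-follower Linear MDP**: Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.

**Assumption 1.** There are a known feature map $\phi$ with values in $\mathbb R^d$, unknown vectors $\theta_{m,h}$, and unknown $\mathbb R^d$-valued signed measures $\mu_h$ such that

$$
r_{m,h}(z)=\langle\phi(z),\theta_{m,h}\rangle,\qquad \mathbb P_h(\cdot|z)=\langle\phi(z),\mu_h(\cdot)\rangle .
$$

Moreover, $\|\phi(z)\|\le1$, $\|\theta_{m,h}\|\le\sqrt d$, and $\|\int V\,d\mu_h\|\le\sqrt d\,\sup|V|$ for bounded measurable $V$.

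The last condition is the normalization written $\|\mu_h(\mathcal S)\|\le\sqrt d$ in Ghosh (2022), in the form in which it is used there.

## 3 The Algorithm

We restate Algorithms 1 and 2 of Ghosh (2022), with the regularizer $\lambda=1$ used in their analysis. Let $\phi_h^k=\phi(z_h^k)$ and

$$
\text{Soft-Max}_\alpha(X)_i=\frac{e^{\alpha X_i}}{\sum_je^{\alpha X_j}},\qquad
\alpha_l=\frac{\sqrt K\log|\mathcal A|}{H},\qquad
\alpha_f=\frac{\sqrt K\log|\mathcal B|}{H}.
$$

Before episode $k$, both players set $V^k_{m,H+1}=0$. For $h=H,\dots,1$ and $m\in\{l,f\}$, they compute

$$
\begin{aligned}
\Lambda_h^k&=I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top,\qquad \sigma_h^k(z)=\|(\Lambda_h^k)^{-1/2}\phi(z)\|,\\
w^k_{m,h}&=(\Lambda_h^k)^{-1}\sum_{\tau<k}\phi_h^\tau\big[r_{m,h}(z_h^\tau)+V^k_{m,h+1}(x_{h+1}^\tau)\big],\\
Q^k_{m,h}(z)&=\min\{\langle w^k_{m,h},\phi(z)\rangle+\beta\sigma_h^k(z),\,H\},\\
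\pi^k_{f,h}(\cdot|x,a)&=\text{Soft-Max}_{\alpha_f}\big(Q^k_{f,h}(x,a,\cdot)\big),\qquad V^k_{m,h}(x,a)=\mathbb D_h^{\pi^k}Q^k_{m,h}(x,a),\\
\pi^k_{l,h}(\cdot|x)&=\text{Soft-Max}_{\alpha_l}\big(V^k_{l,h}(x,\cdot)\big),\qquad V^k_{m,h}(x)=\mathbb D_h^{\pi^k}Q^k_{m,h}(x).
\end{aligned}
$$

They then play $\pi^k$ for one episode.

## 4 Analysis

### 4.1 Main Results

Let

$$
G=\log(|\mathcal A||\mathcal B|)+2\log|\mathcal A|\log|\mathcal B|,\qquad \iota=\log(4GdT/p).
$$

Since $G\ge\log2$, we have $\iota\ge1$ for $p\in(0,1)$.

**Theorem 1.** *Let $p\in(0,1)$ and $\beta=C_1dH\sqrt\iota$ with $C_1\ge8$. Under Assumption 1, with probability at least $1-p$,*

$$
\max\{\mathrm{Regret}_l(K),\,\mathrm{Regret}_f(K)\}\le6C_1\sqrt{d^3H^3T\iota^2}.\tag{1}
$$

*On the same event, if $(\Delta^k)$ is any of the three sequences $\Delta_l^k(x_1)$, $\Delta_f^k(x_1)$, $\Delta_f^k(x_1,a_1^k)$, then*

$$
\Big(\sum_{k=1}^K(\Delta^k)^2\Big)^{1/2}\le6\beta H\sqrt{d\iota}=6C_1\sqrt{d^3H^4\iota^2}.\tag{2}
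$$

Inequality (1) is Theorem 1 of Ghosh (2022), with the same $\iota$. It follows from (2) by the Cauchy–Schwarz inequality, so we prove (2).

### 4.2 Outline of the Proof

If $K\le\beta^2$, the left side of (2) is at most $2H\sqrt K\le2\beta H$, and we are done. *In the lemmas below we therefore assume $K>\beta^2$.* They are proved in the appendix.

**Uniform Concentration**: The first lemma says that the estimates satisfy Bellman's equation up to the bonus.

**Lemma 1.** *With probability at least $1-p/2$, for all $m,k,h$ and at every $z$,*

$$
\min\{r_{m,h}+\mathbb P_hV^k_{m,h+1},\,H\}\ \le\ Q^k_{m,h}\ \le\ r_{m,h}+\mathbb P_hV^k_{m,h+1}+2\beta\sigma_h^k.\tag{3}
$$

The idea is as follows. The normal equations bound the squared regression error by a scalar random function $F$, evaluated at a data-dependent point of a ball of dimension $d^2+3d$. At every fixed point, $\mathbb Ee^F\le1$. Since $F$ is Lipschitz, the maximum of $e^F$ is controlled by its average over the ball, and Markov's inequality bounds that average.

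**Regret for Leader and Follower**: The second lemma is deterministic and covers both players.

**Lemma 2.** *Suppose that (3) holds for all $m,k,h$. Let $o=x$ if $m=l$, and let $o=x$ or $o=(x,a)$ if $m=f$. Then*

$$
\Delta_m^k(o)\le\frac{H^2}{\sqrt K}+2\beta\sum_{h=1}^H\mathbb E^{\pi^k}\big[\sigma_h^k(z_h)\,\big|\,o\big],
$$

*where the expectation is over an episode of $\pi^k$ that begins with $o$.*

**Sum of the Bonuses**: Let $o^k=x_1$ for all $k$, or let $o^k=(x_1,a_1^k)$ for all $k$. Write $\mathbb E_k$ for the expectation given the first $k-1$ episodes and $o^k$.

**Lemma 3.** *With probability at least $1-p/2$, for both choices of $(o^k)$ and all $h$,*

$$
\sum_{k=1}^K\mathbb E_k\big[\sigma_h^k(z_h^k)^2\big]\le6d\iota .
$$

**Proof of Theorem 1.** The conclusions of Lemmas 1 and 3 hold together with probability at least $1-p$. The first $k-1$ episodes determine $\pi^k$ and $\sigma_h^k$. Hence, at $o=o^k$, the expectation in Lemma 2 equals $\mathbb E_k[\sigma_h^k(z_h^k)]$. The triangle inequality in $\mathbb R^K$ and Jensen's inequality give

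$$
\Big(\sum_k(\Delta^k)^2\Big)^{1/2}\le H^2+2\beta\sum_{h=1}^H\Big(\sum_k\mathbb E_k\big[\sigma_h^k(z_h^k)^2\big]\Big)^{1/2}\le H^2+2\beta H\sqrt{6d\iota}.
$$

Since $H\le\beta$ and $1+2\sqrt6<6$, this proves (2). ∎

**Remark 1.** Rewards may be negative, while the algorithm truncates $Q^k_{m,h}$ only from above. Boundedness of the estimates from below therefore needs an argument. We obtain it within the proof of Lemma 1.

## 5 Equilibrium Learning

We call $\pi^k$ an *$\epsilon$-equilibrium at $x_1$* if $\Delta^k_m(x_1)\le\epsilon$ for both players.

**Corollary 1.** *On the event of Theorem 1, the following hold.*

1. *For every $\epsilon>0$, the policy $\pi^k$ is an $\epsilon$-equilibrium at $x_1$ for all but at most $72C_1^2d^3H^4\iota^2/\epsilon^2$ values of $k\le K$.*
2. *If the players draw a common index $k$ uniformly and play $\pi^k$ from $x_1$, neither gains more than $6C_1\sqrt{d^3H^4\iota^2/K}$ by deviating.*

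The second part recovers, at the initial state, the coarse correlated Stackelberg equilibrium guarantee of Ghosh (2022). The first part uses the stronger bound (2). From a regret bound of order $\sqrt K$ alone, the number of exceptional episodes could grow like $\sqrt K$.

## 6 Conclusion and Future Work

Both regret bounds for soft-max LSVI-UCB follow from two applications of Markov's inequality and backward induction. The dimension count $d^2$ in Lemma 1 comes from the matrix in the bonus, just as it does in a covering argument. Our proof leaves open whether the same algorithm works with a bonus smaller by a factor of $\sqrt d$.

## Appendix

**Notations**: Let $N=e^\iota=4GdT/p$. Since $G\ge\log2$ and $K>\beta^2\ge64$, we have

$$
N\ge 2dT/p\ge 2K\ge\max\{\beta,128\},\qquad (1+\alpha_lH)(1+\alpha_fH)\le1+KG\le N.\tag{4}
$$

In particular, a union of at most $2T$ events, each of probability at most $N^{-2}$, has probability at most $p/2$.

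## A Preliminary Results

We use Hoeffding's lemma (Hoeffding, 1963): if $y$ has mean zero and lies in an interval of length $2$, then $\mathbb Ee^{sy}\le e^{s^2/2}$ for all real $s$.

We also need two standard properties of the soft-max. For $X,Y\in\mathbb R^L$ and $\alpha\ge0$, let $\mathrm{Av}_\alpha(X,Y)=\langle\text{Soft-Max}_\alpha(X),Y\rangle$.

**Lemma 4.**

*(a) $\alpha\,(\max_jX_j-\mathrm{Av}_\alpha(X,X))\le\log L$.*

*(b) On $[-H,H]^{2L}$, the function $\mathrm{Av}_\alpha$ is $(1+\alpha H)$-Lipschitz in the sup norm.*

*Proof.* Let $\rho=\text{Soft-Max}_\alpha(X)$. We have $\alpha(\max_jX_j-X_i)\le\log(1/\rho_i)$. Averaging over $i\sim\rho$ gives (a), because the entropy of $\rho$ is at most $\log L$.

The derivative of $\mathrm{Av}_\alpha$ in a direction $(X',Y')$ of sup norm one is $\mathbb E_\rho Y'+\alpha\,\mathrm{Cov}_\rho(X',Y)$. By Cauchy–Schwarz, its absolute value is at most $1+\alpha H$. This gives (b). ∎

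## B Regret for Leader and Follower

### B.1 Proof of Lemma 2

Fix $k$, $m$, and an $m$-deviation $\pi$. Put $\eta=H/\sqrt K$. For every observation $o$ allowed in the lemma,

$$
\mathbb D_h^\pi Q^k_{m,h}(o)\le V^k_{m,h}(o)+\eta.\tag{5}
$$

Indeed, this is trivial if player $m$ has a single action. Otherwise, for the leader, apply Lemma 4(a) to $X=V^k_{l,h}(x,\cdot)$ and use $\pi_f=\pi_f^k$. For the follower at $(x,a)$, apply it to $X=Q^k_{f,h}(x,a,\cdot)$. Averaging over $a$ under $\pi_l=\pi_l^k$ then gives the follower's inequality at $x$.

We now drop the subscript $m$ and show by backward induction that

$$
V_h^\pi(o)\le V_h^k(o)+(H-h+1)\eta.\tag{6}
$$

Both sides vanish for $h=H+1$. If (6) holds at step $h+1$, then $Q_h^\pi\le H$ and the left inequality in (3) give

$$
Q_h^\pi\le\min\{r_h+\mathbb P_hV^k_{h+1},H\}+(H-h)\eta\le Q_h^k+(H-h)\eta .
$$

Applying $\mathbb D_h^\pi$ and then (5) proves (6) at step $h$.

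Next, the right inequality in (3) gives

$$
V_h^k-V_h^{\pi^k}=\mathbb D_h^{\pi^k}\big(Q_h^k-Q_h^{\pi^k}\big)\le\mathbb D_h^{\pi^k}\Big(2\beta\sigma_h^k+\mathbb P_h\big(V^k_{h+1}-V^{\pi^k}_{h+1}\big)\Big).
$$

Iterating, we get $V_1^k(o)-V_1^{\pi^k}(o)\le2\beta\sum_h\mathbb E^{\pi^k}[\sigma_h^k(z_h)\,|\,o]$. Add (6) with $h=1$ and maximize over $\pi$. ∎

### B.2 Proof of Lemma 3

Fix $h$ and the choice of $(o^k)$. Let $g_k=\sigma_h^k(z_h^k)^2\in[0,1]$. The determinant formula for a rank-one update gives $\det\Lambda_h^{k+1}=(1+g_k)\det\Lambda_h^k$. Hence

$$
\prod_{k=1}^K(1+g_k)=\det\Lambda_h^{K+1}\le(1+K)^d\le N^d.
$$

Since $1/(1+g)\le1-g/2$ on $[0,1]$, we have $\mathbb E_k[1/(1+g_k)]\le e^{-\mathbb E_k[g_k]/2}$. By successive conditioning, the product

$$
Z=\prod_{k=1}^K\frac{e^{\mathbb E_k[g_k]/2}}{1+g_k}
$$

has mean at most $1$. By Markov's inequality, $Z\le N^2$ except with probability $N^{-2}$. In that case $\sum_k\mathbb E_k[g_k]\le2(d+2)\iota\le6d\iota$. A union bound over the $2H$ cases completes the proof. ∎

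## C Proof of Lemma 1

**Step 1: One ball of parameters.** Consider tuples $\xi=(w_l,w_f,M,u)$ with $w_l,w_f,u\in\mathbb R^d$ and $M\in\mathbb R^{d\times d}$. We give them the norm $\max\{\|w_l\|,\|w_f\|,\|M\|,\|u\|\}$. Let $\Xi$ be the closed ball of radius $N$ about the origin. Its dimension is $n=d^2+3d\le4d^2$.

The coordinate $u$ will hold the regression error. The other three describe a value function. Let $Q_m^\xi(z)$ be $\langle w_m,\phi(z)\rangle+\|M\phi(z)\|$ clipped to $[-H,H]$, and let

$$
V_m^\xi(x,a)=\mathrm{Av}_{\alpha_f}\big(Q_f^\xi(x,a,\cdot),Q_m^\xi(x,a,\cdot)\big),\qquad
V_m^\xi(x)=\mathrm{Av}_{\alpha_l}\big(V_l^\xi(x,\cdot),V_m^\xi(x,\cdot)\big).
$$

All these values lie in $[-H,H]$. Each $Q_m^\xi(z)$ is $2$-Lipschitz in $\xi$. By Lemma 4(b) and (4), each $V_m^\xi(x)$ is therefore $2N$-Lipschitz in $\xi$.

**Step 2: Averaging over the ball.** Fix $m$, $k$, and $h<H$. For $\xi\in\Xi$, define

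$$
s_\tau=\langle u,\phi_h^\tau\rangle,\qquad
y_\tau=\frac{V_m^\xi(x_{h+1}^\tau)-\mathbb P_hV_m^\xi(z_h^\tau)}{H},\qquad
F(\xi)=\sum_{\tau<k}\Big(s_\tau y_\tau-\frac{s_\tau^2}{2}\Big).
$$

For fixed $\xi$, the history up to $z_h^\tau$ determines $s_\tau$ and all earlier summands. Given that history, $y_\tau$ has mean zero and lies in an interval of length $2$. Hoeffding's lemma and successive conditioning give $\mathbb Ee^{F(\xi)}\le1$.

Let $W$ be the average of $e^F$ over $\Xi$ with respect to Lebesgue measure. By Tonelli's theorem, $\mathbb EW\le1$. Hence $W\le N^2$ except with probability $N^{-2}$.

We now compare $\max_\Xi F$ with $W$. On $\Xi$, we have $|s_\tau|\le N$ and $|y_\tau|\le2$, and these functions have Lipschitz constants at most $1$ and $4N$. So $F$ has Lipschitz constant at most

$$
K(4N^2+N+2)\le5KN^2\le N^4/2.
$$

Shrink $\Xi$ toward a maximizer of $F$ by the factor $N^{-5}$. By convexity, the image lies in $\Xi$. It occupies a fraction $N^{-5n}$ of the volume. Its diameter is $2N^{-4}$, so $F\ge\max_\Xi F-1$ on it. Therefore

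$$
W\ge N^{-5n}\exp\big(\max_\Xi F-1\big).
$$

Take a union bound over the at most $2T$ triples $(m,k,h)$. With probability at least $1-p/2$, all of them satisfy

$$
\max_\Xi F\le1+(5n+2)\iota\le23d^2\iota.\tag{7}
$$

The rest of the proof is deterministic on this event.

**Step 3: The normal equations.** Fix $k$. By backward induction on $h$, we prove for both players that (3) holds, together with

$$
Q^k_{m,h}\ge-(H-h+1),\qquad\|w^k_{m,h}\|\le2H(K-1).\tag{8}
$$

Fix $m$ and write $V=V^k_{m,h+1}$, $w=w^k_{m,h}$, and $\Lambda=\Lambda_h^k$. We have $-(H-h)\le V\le H$. This follows from (8) at step $h+1$ if $h<H$, and from $V=0$ if $h=H$. Since $\Lambda\succeq I$, the formula for $w$ now gives $\|w\|\le2H(K-1)$. Put

$$
w^*=\theta_{m,h}+\int V\,d\mu_h,\qquad u=\frac{w-w^*}{H}.
$$

By Assumption 1, $\langle w^*,\phi\rangle=r_{m,h}+\mathbb P_hV$ and $\|w^*\|\le2H\sqrt d$. Hence $\|u\|\le2(K-1)+2\sqrt d\le2dK\le N$.

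If $h<H$, evaluate $s_\tau$, $y_\tau$, and $F$ at the point

$$
\xi=\big(w^k_{l,h+1},\ w^k_{f,h+1},\ \beta(\Lambda^k_{h+1})^{-1/2},\ u\big).
$$

By (4) and by (8) at step $h+1$, this point lies in $\Xi$ and the clipping from below is inactive. Thus $V_m^\xi=V$, and $F\le23d^2\iota$ by (7). If $h=H$, take $s_\tau=\langle u,\phi_h^\tau\rangle$ and $y_\tau=0$. The same sum $F$ is then at most $0$.

In both cases, the regression targets are $\langle w^*,\phi_h^\tau\rangle+Hy_\tau$. The formula for $w$ therefore reads

$$
\Lambda u=\sum_{\tau<k}y_\tau\phi_h^\tau-\frac{w^*}{H}.
$$

Take the inner product with $2u$ and subtract the identity $u^\top\Lambda u=\|u\|^2+\sum_{\tau<k}s_\tau^2$. This gives

$$
u^\top\Lambda u=2F-\|u\|^2-\frac{2\langle u,w^*\rangle}{H}\le2F+\frac{\|w^*\|^2}{H^2}\le46d^2\iota+4d\le\frac{\beta^2}{H^2}.
$$

By Cauchy–Schwarz, for every $z$,

$$
\big|\langle w,\phi(z)\rangle-(r_{m,h}+\mathbb P_hV)(z)\big|=H\,|\langle u,\phi(z)\rangle|\le\beta\sigma_h^k(z).
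$$

Adding the bonus and truncating at $H$ yields (3). Finally, the left inequality in (3) gives $Q^k_{m,h}\ge-1-(H-h)$. This establishes (8) and completes the induction. ∎

## D Proof of Corollary 1

Apply (2) to $\Delta_l^k(x_1)$ and to $\Delta_f^k(x_1)$. Each sequence has at most $36C_1^2d^3H^4\iota^2/\epsilon^2$ terms larger than $\epsilon$, which proves the first part.

For the second part, player $m$ gains at most $K^{-1}\sum_k\Delta_m^k(x_1)$, even if the deviation depends on the drawn index. By Cauchy–Schwarz and (2), this is at most $6C_1\sqrt{d^3H^4\iota^2/K}$. ∎
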